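\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{The Gaussian Kernel Supports Nonlinear Dynamics\\ on Slightly Bent State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a state space with interior, the native space of the Gaussian RBF kernel admits bounded Koopman operators only for affine dynamics, and it admits no compact ones. This manuscript shows that the obstruction disappears when the state space is bent by an arbitrarily small amount. For any analytic map whose trajectories tend to finitely many attracting periodic orbits, one can append finitely many arbitrarily small analytic coordinates to the state so that the Koopman operator becomes compact, for every kernel width. Dynamic mode decomposition (DMD) then converges in operator norm. For attracting limit cycles and quasiperiodic tori, the operator can be made power bounded. The systems for which compactness can be attained are characterized completely, and on the closure of finitely many trajectories the Gaussian kernel is shown to attain power boundedness whenever any analytic kernel that observes the state does. The proofs rest on a Nash type construction of a closed analytic curve over which the Gaussian native space is a rotation invariant Bergman space.
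\end{abstract}

\section{Introduction}

Kernel based dynamic mode decomposition (DMD) models a system $x_{i+1}=F(x_i)$ through finite rank compressions of the Koopman operator, $\K_Fg=g\circ F$, over a reproducing kernel Hilbert space (RKHS) \citep{williams}. \citet{gonzalez} observed that an approximation of $\K_F$ in operator norm yields approximate eigenfunctions that are accurate at every point. Finite rank approximations of this quality exist only when $\K_F$ is compact.

The same paper proved that over the native space of the Gaussian RBF kernel on $\R^n$, even boundedness forces $F$ to be affine, as was known for the exponential dot product kernel \citep{carswell}. This rigidity holds for a wider class of entire kernels \citep{ikeda}, and for the Gaussian kernel it persists on state spaces that contain an open set \citep[Theorem E.1]{colbrook}. None of the surviving operators on the Gaussian space is compact, because their adjoints send a weakly null sequence of kernel functions to unit vectors. Guarantees for nonlinear dynamics have accordingly been sought with other kernels, such as Sobolev kernels \citep{kohne,boulle}, or by pulling the Fock space back through a linearizing change of coordinates \citep{mezic}.

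However, the snapshots given to DMD usually lie on a thin invariant set, such as a limit cycle in a high dimensional space. The question for such data is which dynamics the Gaussian kernel supports over a compact set that may have no interior. To study it, begin with a map $F$ of a compact set $X\subset\R^n$, choose an analytic $s:X\to\R^N$, and transport the dynamics to
\begin{equation}\label{eq:graph}
X_\epsilon=\{(x,\epsilon s(x)):x\in X\}\subset\R^{n+N}.
\end{equation}
For small $\epsilon$, this is a slightly bent copy of $X$.

The objective of this manuscript is to determine what such a perturbation can achieve. There is one evident obstruction, shared by all analytic kernels that observe the state: if $\sup_k\|\K_F^k\|<\infty$, then the iterates of $F$ extend to a bounded family of holomorphic maps near $X$. Theorem \ref{thm:main} shows that this is the only obstruction when $X$ is the closure of finitely many trajectories, or when $F$ has finitely many minimal sets. It also shows, for arbitrary $X$ and $F$, that $\K_F$ can be made compact precisely when the iterates extend in this way and $\bigcap_kF^k(X)$ is finite. One function $s$ serves for every $\epsilon>0$, every kernel width, and both of the kernels above. The dynamics need not be linearizable. For instance, the theorem applies to $F(x)=x^2$ on $[0,1/2]$.

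The main step is Theorem \ref{thm:curve}, which produces a closed analytic curve in a Euclidean space whose Gaussian native space is a rotation invariant Bergman space of an annulus. The curve is a sum of faster and faster spirals, each orthogonal to what came before. This idea is due to \citet{nash}, and related iterations were used to construct proper holomorphic maps by \citet{low} and \citet{forstneric}. Holomorphic maps whose norm is radial up to a bounded factor were constructed by \citet{abakumov}. Here the squared norm is exponentiated, so it must be radial up to a bounded \emph{additive} error, and the sheets of the complexified curve must also move apart from each other.

\section{Reproducing Kernel Hilbert Spaces over Embedded Sets}

All function spaces are complex. For $z,w\in\C^N$, write $z\cdot w=\sum_jz_jw_j$ and $|z|^2=z\cdot\bar z$. The exponential dot product kernel and the Gaussian RBF kernel are
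\[
K_E(z,w)=e^{z\cdot\bar w},\qquad K_G(z,w)=e^{-(z-\bar w)\cdot(z-\bar w)/2}.
\]
The first generates the Fock space $H_E(\C^N)$, with orthonormal basis $z^\alpha/\sqrt{\alpha!}$. The second generates $H_G(\C^N)=e^{-z\cdot z/2}H_E(\C^N)$.

For a map $\Phi$ from any set into $\C^N$, let $H_E(\Phi)=\{g\circ\Phi:g\in H_E(\C^N)\}$, with the quotient norm. This is the RKHS of $K_E(\Phi(\cdot),\Phi(\cdot))$ \citep{aronszajn}. Define $H_G(\Phi)$ in the same way. The native spaces over \eqref{eq:graph}, for all $\epsilon$ and all kernel widths, are then the spaces $H_G(cx,ts)$ and $H_E(cx,ts)$ over $X$, where $c,t>0$. Two RKHSs are called equal if they contain the same functions. Their norms are then equivalent, by the closed graph theorem.

A Bergman space consists of the holomorphic functions on a complex manifold that are square integrable against a given positive continuous density. Once a native space is a Bergman space, bounded coordinates can be added without changing it.

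\begin{lemma}\label{lem:absorb}
Let $\Phi$ and $\Xi$ be holomorphic maps from a complex manifold into $\C^N$ and $\C^n$. Suppose that $H_E(\Phi)$ is a Bergman space $\A$, and that $\Xi$ and $\Phi\cdot\Phi$ are bounded. Then $H_E(\Xi,\Phi)=H_G(\Xi,\Phi)=\A$.
\end{lemma}

\begin{proof}
Each $g\in H_E(\C^{n+N})$ has the form $g(u,v)=\sum_\alpha u^\alpha g_\alpha(v)/\sqrt{\alpha!}$ with $\sum\|g_\alpha\|^2=\|g\|^2$. Hence $|g(\Xi,\Phi)|^2\le e^{|\Xi|^2}\sum|g_\alpha\circ\Phi|^2$, and integration gives $H_E(\Xi,\Phi)\subset\A$. Functions independent of $u$ give the reverse inclusion. Finally, $e^{\pm(\Xi\cdot\Xi+\Phi\cdot\Phi)/2}$ are bounded and holomorphic, so they multiply $\A$ onto itself.
\end{proof}

\section{Koopman Operators over Analytic RKHSs}

From now on, $X\subset\R^n$ is compact, $F:X\to X$ is continuous, and $Z=\bigcap_kF^k(X)$. A function on $X$ is \emph{analytic} if it extends holomorphically to a neighborhood of $X$ in $\C^n$. An RKHS over $X$ is \emph{analytic} if it is the restriction of an RKHS of holomorphic functions on such a neighborhood, and if it observes the state in the sense that it contains $g,x_1g,\dots,x_ng$ for some $g$ without zeros on $X$. For analytic $s$, both $H_G(cx,ts)$ and $H_E(cx,ts)$ are analytic, and their kernels are strictly positive definite.

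The map $F$ has \emph{uniformly analytic iterates} if the maps $F^k$, $k\ge0$, have holomorphic extensions to one neighborhood of $X$ in $\C^n$ with a common bound. The extensions are not required to be iterates of each other.

\begin{lemma}\label{lem:necessary}
Let $H$ be an analytic RKHS over $X$. If $\K_F$ is power bounded on $H$, then $F$ has uniformly analytic iterates. If $\K_F$ is compact, then it is power bounded, and if in addition the kernel is strictly positive definite, then $Z$ is finite.
\end{lemma}

\begin{proof}
In the first case, $\K_F^kg$ and $\K_F^k(x_jg)$ have extensions of bounded norm, which are uniformly bounded and equicontinuous near $X$. Since $|\K_F^kg|\ge\min_X|g|$ on $X$, the quotients $\K_F^k(x_jg)/\K_F^kg$ are holomorphic and uniformly bounded on a fixed neighborhood. They extend the components of $F^k$.

Now let $\K_F$ be compact. It does not increase the supremum norm, so it has no eigenvalue outside the closed unit disc and no nontrivial Jordan block on the unit circle. Thus $H=H_1\oplus H_0$, where $H_1$ is spanned by finitely many eigenfunctions with unimodular eigenvalues and $\|\K_F^k|_{H_0}\|\to0$. This gives power boundedness. As $F(Z)=Z$, each $f\in H_0$ satisfies $\sup_Z|f|=\sup_Z|\K_F^kf|\to0$. Hence $H|_Z$ is finite dimensional, which for a strictly positive definite kernel means that $Z$ is finite.
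\end{proof}

Over rather general spaces of smooth functions, boundedness of $\K_F$ excludes unstable periodic orbits \citep{ishikawa}. For the Gaussian kernel, boundedness alone comes close to forcing uniformly analytic iterates. The next proposition makes this precise and is not needed for the main theorem.

\begin{proposition}\label{prop:sqrt}
If $s:X\to\R^N$ is analytic and $\K_F$ is bounded on $H_G(cx,ts)$, then the maps $F^k$, $k\ge1$, have holomorphic extensions to one neighborhood of $X$ that are bounded by $C\sqrt k$.
\end{proposition}

\begin{proof}
Replacing $X$ by its image under $(cx,ts)$, we may assume that the space is $H_G(\C^n)|_X$. Let $V$ be the common zero set of the entire functions vanishing on $X$. We use three standard facts \citep{gunning}: closed analytic subsets of $\C^n$ are common zero sets of entire functions; restriction $\mathcal O(\C^n)\to\mathcal O(V)$ is a surjection of Fr\'echet spaces; and bounded subsets of $\mathcal O(V)$ are relatively compact. By the first, every irreducible component of $V$ meets $X$. By the second, an element of $\mathcal O(V)$ is determined by its values on $X$.

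For $g\in H_G(\C^n)$, the function $g\circ F^k$ therefore has a unique extension $T_kg\in\mathcal O(V)$, and
\[
|T_kg(z)|\le\|\K_F\|^k\|g\|\,e^{|\im z|^2}.
\]
The functions $g_p=e^{-z\cdot z/(2p)}$ belong to $H_G(\C^n)$, and $T_kg_1=(T_kg_p)^p$ for all $p\ge1$. If $T_kg_1$ had a zero, Krull's intersection theorem would make it vanish near that point, hence on a component of $V$, hence at a point of $X$. This is impossible, so $F_k=(T_k(z_jg_1)/T_kg_1)_{j}$ extends $F^k$ holomorphically to $V$. By uniqueness $T_kg=g\circ F_k$, and taking the supremum over $\|g\|\le1$ gives
\[
|\im F_k(z)|^2\le|\im z|^2+k\log\|\K_F\|.
\]
The functions $\exp(\pm iF_{k,j}/\sqrt k)$ are thus locally bounded uniformly in $k$, hence equicontinuous. So each point of $V$ has a connected neighborhood on which all the $F_{k,j}/\sqrt k$ oscillate by at most $1$. These functions are uniformly bounded on $X$, which meets every component. They therefore form a relatively compact subset of $\mathcal O(V)$, and such a set lifts to a bounded subset of $\mathcal O(\C^n)$.
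\end{proof}

\section{A Flexible Landscape for the Gaussian Kernel}

This section proves the converse of Lemma \ref{lem:necessary}. It first gives a condition under which the native space over a complex curve is a Bergman space, then constructs such a curve, and finally places the dynamics inside a product of these curves. Write $\T=\R/2\pi\mathbb Z$ and $S_h=\{z\in\C:|\im z|<h\}/2\pi\mathbb Z$.

\subsection{Concerning Curves that Flatten at the Boundary}

Let $\Psi:S_h\to\C^N$ be a holomorphic immersion, and put $\sigma=|\Psi'|$. Call $\Psi$ \emph{flat at the boundary} if, for all $L,\eta>0$, the following holds for every $z$ outside a compact subset of $S_h$. The disc $D_z=\{w:|w-z|\le2L/\sigma(z)\}$ is embedded in $S_h$, it contains every $w\in S_h$ with $|\Psi(w)-\Psi(z)|\le L$, and $|\Psi'(w)-\Psi'(z)|\le\eta\sigma(z)$ for $w\in D_z$. This property passes from $\Psi$ to $t\Psi$ for $t>0$.

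The next lemma is in the spirit of the extension theorem of \citet{ortega} for uniformly flat hypersurfaces. The present hypothesis allows a direct proof.

\begin{lemma}\label{lem:trace}
Let $\Psi$ be flat at the boundary, with nonzero multiples of $\cos z$ and $\sin z$ among its components. Suppose that $\sigma^2e^{-|\Psi|^2}$ is comparable to a positive continuous function $\omega(\im z)$. Then $\omega$ is integrable, and $H_E(\Psi)$ is the Bergman space $\A$ of $S_h$ with density $\omega(\im z)$.
\end{lemma}

\begin{proof}
Put $d\nu=\pi^{-1}\sigma^2dA$ and $d\tilde\nu=e^{-|\Psi|^2}d\nu$, and give $\A$ the norm of $L^2(\tilde\nu)$. By flatness with $L=2$ and $\eta=1$, the preimage of a ball of radius one lies either in a fixed compact set or in a disc $D_z$ with $\nu(D_z)\le64$. By Schur's test, $e^{-|\Psi(z)-\Psi(w)|^2/4}$ is therefore the kernel of a bounded operator on $L^2(\nu)$. Since $|e^{u\cdot\bar v}|=e^{(|u|^2+|v|^2-|u-v|^2)/2}$, the operator
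\[
Qf(z)=\int e^{\Psi(z)\cdot\overline{\Psi(w)}}f(w)\,d\tilde\nu(w)
\]
is bounded on $L^2(\tilde\nu)$. For compactly supported $f$, the Fock function $Ef=\int f(w)K_E(\cdot,\Psi(w))\,d\tilde\nu(w)$ satisfies $\|Ef\|^2=\langle Qf,f\rangle$. Hence $E$ is bounded, $E^*g=g\circ\Psi$, and $Q=E^*E$. In particular,
\begin{equation}\label{eq:sandwich}
Q\A\subset H_E(\Psi)\subset\A .
\end{equation}

Next we show that $Q$ nearly reproduces $f\in\A$ near the boundary. Fix $z$, and put $p=\Psi(z)$, $\tilde f=|f|e^{-|\Psi|^2/2}$ and $\varphi(w)=f(w)e^{-(\Psi(w)-p)\cdot\bar p}$. Then $\varphi$ is holomorphic, $\varphi(z)=f(z)$, and
\[
Qf(z)=\int\varphi\,e^{-|\Psi-p|^2}d\nu,\qquad e^{-|p|^2/2}|\varphi|=\tilde f\,e^{|\Psi-p|^2/2}.
\]
Let $\eta\le1/2$, and let $z$ lie outside the compact set $S'$ that corresponds to $L$ and $\eta$. On $D_z$, the measure $e^{-|\Psi-p|^2}d\nu$ agrees up to a factor $1+O_L(\eta)$ with $\pi^{-1}\sigma(z)^2e^{-\sigma(z)^2|w-z|^2}dA(w)$. By the mean value property, the latter measure integrates $\varphi$ over $D_z$ to $(1-e^{-4L^2})f(z)$. Off $D_z$ we have $|\Psi-p|>L$. Therefore
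\[
e^{-|p|^2/2}|Qf(z)-f(z)|\le e^{-4L^2}\tilde f(z)+\big(C_L\eta+e^{-L^2/4}\big)\int e^{-|\Psi-p|^2/4}\tilde f\,d\nu .
\]
Taking $L$ large and then $\eta$ small gives $\|1_{S_h\setminus S'}(Qf-f)\|\le\|f\|/2$, and so
\[
\|f\|\le2\|Qf\|+2\|1_{S'}f\|\qquad(f\in\A).
\]
The map $f\mapsto1_{S'}f$ is compact on $\A$ by Montel's theorem. Thus $Q|_\A$ has closed range and finite dimensional kernel. It is self-adjoint, so its range has finite codimension. By \eqref{eq:sandwich}, $H_E(\Psi)$ is closed in $\A$.

The Fock space contains the polynomials, so $H_E(\Psi)$ contains every $e^{ijz}$, $j\in\mathbb Z$. The case $j=0$ shows that $\omega$ is integrable. By Parseval's identity on horizontal lines, these exponentials form an orthogonal basis of $\A$ for the density $\omega$. Hence $H_E(\Psi)=\A$.
\end{proof}

\subsection{A Curve with a Rotation Invariant Native Space}

\subsubsection{The Spirals}

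Fix $h>0$ and a number $R$ that is sufficiently large in terms of $h$. Constants denoted by $C$ or implied by $O(\cdot)$ are independent of $R$ and $k$. Let $\beta=(3/2)^{1/20}$, so that $1<\beta<42/41$. For $k\ge0$, define
\[
R_k=R^{\beta^k},\qquad m_k=\lceil R_k^{1/4}\rceil,\qquad q_k=m_k^{80},\qquad n_k=\lceil R_k^{17}\rceil .
\]
Then $R_k^{20}\le q_k\le2R_k^{20}$, and $R_{k-20}=R_k^{2/3}$ for $k\ge20$. The set $I_k=\{0,1,m_k,m_k^2,\dots,m_k^{80}\}$ has $82$ elements.

Take $60$ mutually orthogonal copies $B_j$ of $\R^{164}$, indexed by $j$ modulo $60$, with orthogonal projections $\Pi_j$ and inclusions $\iota_j$. The space $V_k=B_{k-20}\oplus B_k\oplus B_{k+20}$ depends only on $k$ modulo $20$, and different residues give orthogonal spaces. Write $z=x+i(h-\delta)$ and $\zeta=e^{-iz-h}$, so that $|\zeta|=e^{-\delta}$. The $k$th spiral is
\[
w_k(z)=\frac{R_k}{\sqrt{82}}\big(\zeta^{q_k+a},\,i\zeta^{q_k+a}\big)_{a\in I_k}\in B_k\otimes\C .
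\]
It satisfies $w_k\cdot w_k=0$, and $|w_k|$ and $|w_k'|$ depend only on $\delta$. At $\delta=0$, its real and imaginary parts are orthogonal and have length $R_k$. The offsets $a$ will allow $z$ to be recovered from $w_k(z)$ one digit at a time, in base $m_k$.

Each block is used infinitely often, so each spiral has to be tilted away from its predecessors. We will choose trigonometric polynomials $O_k$ of degree at most $n_k$, with values in the linear maps $B_k\otimes\C\to V_k\otimes\C$, and set
\[
W_k=O_kw_k,\qquad W_k^*(z)=\overline{W_k(\bar z)},\qquad \Psi_k=\Psi_{k-20}+W_k+W_k^*,
\]
where $\Psi_k=0$ for $k<0$.

\begin{lemma}\label{lem:tilt}
The $O_k$ can be chosen so that the following holds. For each real $x$ there is a real linear isometry $J_k(x):B_k\to V_k$ whose range is orthogonal to the real and imaginary parts of $\Psi_{k-20}(x+ih)$. Moreover, for $l=0,1,2$,
\begin{align}
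|(W_k-w_k)^{(l)}(z)|&\le CR_k^{2/3}q_k^le^{-(q_k-n_k)\delta} &&(\delta\ge0),\label{eq:close}\\
|W_k^{(l)}(z)|&\le CR_kq_k^le^{-q_k\delta/2} &&(\delta\ge0),\label{eq:size}\\
\Psi_k(z)&=\Psi_{k-20}(z)+J_k(x)w_k(z)+O(R_k^{-2}) &&(0\le\delta\le h).\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Let $Y_k(x)$ be the real matrix with columns $\re\Psi_k(x+ih)$ and $\im\Psi_k(x+ih)$. We prove the lemma by induction, together with the assertion that both singular values of $Y_k$ lie in $[R_k/2,2R_k]$ and
\begin{equation}\label{eq:induction}
\|\Pi_{k-20}Y_k\|\le5R_k^{2/3},\qquad\|\Pi_{k+20}Y_k\|\le\tfrac12R_k^{1/2}.
\end{equation}

For $k<20$, take $O_k=J_k=\iota_k$. For $k\ge20$, put $Y=Y_{k-20}$, $u=Y(Y^TY)^{-1/2}$ and $b=\iota_k^Tu$. Since $k+20\equiv k-40$ modulo $60$, the induction hypothesis gives
\begin{equation}\label{eq:angles}
\|b\|\le R_k^{-1/3},\qquad\|\Pi_{k+20}u\|\le10R_k^{-2/9}.
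\end{equation}
Define
\[
J_k=(\iota_k-ub^T)(I-bb^T)^{-1/2}.
\]
As $u^Tu=I$, we have $J_k^TJ_k=I$ and $u^TJ_k=0$. Also $\|J_k-\iota_k\|\le CR_k^{-1/3}$.

The matrix $Y/R_{k-20}$ is a trigonometric polynomial of degree at most $3q_{k-20}$. It ranges in a fixed compact set on which the formula for $J_k$ is smooth. Bernstein's inequality therefore gives $\|J_k'\|\le Cq_{k-20}\le CR_k^{14}$. By Jackson's theorem there is an $O_k$ of degree at most $n_k$ with
\[
\|O_k(x+ih)-J_k(x)\|\le CR_k^{-3}.
\]

A trigonometric polynomial $T$ of degree at most $n_k$ satisfies $\|T^{(l)}(z)\|\le n_k^le^{n_k\delta}\sup_x\|T(x+ih)\|$. Applying this to $O_k-\iota_k$, and using $|w_k^{(l)}|\le CR_kq_k^le^{-q_k\delta}$, proves \eqref{eq:close} and \eqref{eq:size}. It also gives
\[
|W_k(z)-J_k(x)w_k(z)|\le C\big(R_k^{-3}+n_k\delta e^{n_k\delta}\big)R_ke^{-q_k\delta}\le CR_k^{-2}.
\]
For $\delta\le h$, \eqref{eq:size} yields $|W_k^*(z)|\le CR_ke^{-q_kh/2}\le R_k^{-2}$, and \eqref{eq:step} follows.

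Taking $\delta=0$ in \eqref{eq:step} shows that the singular values of $Y_k$ are $R_k+O(R_k^{2/3})$. For $k<20$, the left sides of \eqref{eq:induction} vanish. For $k\ge20$, we have $\|\Pi_{k\pm20}J_k\|\le2\|\Pi_{k\pm20}u\|\|b\|$, so \eqref{eq:step}, \eqref{eq:angles} and the induction hypothesis give
\[
\|\Pi_{k-20}Y_k\|\le2R_k^{2/3}+2R_k^{2/3}+1,\qquad
\|\Pi_{k+20}Y_k\|\le5R_k^{4/9}+20R_k^{4/9}+1 .
\]
For large $R$, these imply \eqref{eq:induction}.
\end{proof}

By \eqref{eq:size}, the series in
\begin{equation}\label{eq:curve}
\Psi(z)=\Big(\cos z,\ \sin z,\ \sum_{k\ge0}\big(W_k(z)+W_k^*(z)\big)\Big)\in\C^{9842}
\end{equation}
converges locally uniformly on $S_h$. The map $\Psi$ is an immersion, and $\Psi(\bar z)=\overline{\Psi(z)}$.

\subsubsection{Growth and Separation}

\begin{lemma}\label{lem:growth}
The function $\Psi\cdot\Psi$ is bounded on $S_h$, and $|\Psi|^2$ differs from a function of $\im z$ by a bounded amount.
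\end{lemma}

\begin{proof}
By symmetry, assume $0<\delta\le h$. Both the bilinear and the Hermitian product of $J_k(x)w_k(z)$ with $\Psi_{k-20}(x+ih)$ vanish. By \eqref{eq:size}, $|\Psi_{k-20}(z)-\Psi_{k-20}(x+ih)|\le CR_k^{14}\delta$. Hence both products of $J_k(x)w_k(z)$ with $\Psi_{k-20}(z)$ have modulus at most $CR_k^{15}\delta e^{-q_k\delta}\le CR_k^{-5}$. Since $J_k(x)$ is a real isometry, \eqref{eq:step} gives
\[
|\Psi_k|^2=|\Psi_{k-20}|^2+|w_k|^2+O(R_k^{-1}),\qquad
\Psi_k\cdot\Psi_k=\Psi_{k-20}\cdot\Psi_{k-20}+O(R_k^{-1}).
\]
Sum over $k$, and use the orthogonality of the twenty spaces $V_k$. The result is $\Psi\cdot\Psi=O(1)$ and $|\Psi|^2=\sum_k|w_k|^2+O(1)$.
\end{proof}

\begin{lemma}\label{lem:flat}
The map $\Psi$ is flat at the boundary, and $\sigma=|\Psi'|$ is comparable to a function of $\im z$.
\end{lemma}

\begin{proof}
Let $z$ be close to the boundary. By symmetry, assume $\im z>0$, and define $k$ by $1/q_{k+1}<\delta\le1/q_k$. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $z$. Put
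\[
S^{(k)}=\{w:h-|\im w|\ge1/(2q_{k+1})\}.
\]
The ratio $q_j/q_{j-1}$ exceeds a fixed positive power of $R_j$. By \eqref{eq:size}, the terms of \eqref{eq:curve} with index $j\ge k+2$ therefore sum to $o(1)$ on $S^{(k)}$, together with their first two derivatives. In particular, $|\Psi''|\le CR_k^{41\beta}$ on $S^{(k)}$.

\emph{The derivative.} For $j=k,k+1$ we have $n_j\delta\le1$ and $|w_j'(z)|\ge C^{-1}R_jq_je^{-q_j\delta}$. So \eqref{eq:close} gives $|W_j'(z)-w_j'(z)|=o(|w_j'(z)|)$. All other terms contribute $o(R_k^{21})$ to $\Psi'(z)$. Since $B_k\perp B_{k+1}$,
\[
\sigma(z)^2=(1+o(1))\big(|w_k'(z)|^2+|w_{k+1}'(z)|^2\big)\ge C^{-1}R_k^{42}.
\]
This proves the assertion about $\sigma$ near the boundary, and on compact sets it is trivial. For each fixed $M$ and all large $k$, the disc $|w-z|\le MR_k^{-21}$ lies in $S^{(k)}$, because $20\beta<21$. On this disc,
\begin{equation}\label{eq:linear}
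|\Psi'(w)-\Psi'(z)|\le CMR_k^{41\beta-21}=o(\sigma(z)),
\end{equation}
because $41\beta<42$. For $M$ large in terms of $L$, the disc contains $D_z$.

\emph{Separation.} It remains to show that $|\Psi(w)-\Psi(z)|\le L$ implies $|w-z|\le2L/\max(\sigma(z),\sigma(w))$. This statement is symmetric in the two points, so we may assume that $z$ is the one closer to the boundary.

For $a\in I_k$, let $(\psi_1,\psi_2)$ be the pair of components of $\Psi$ in $B_k$ indexed by $a$, and put $f_a=\sqrt{82}\,(\psi_1-i\psi_2)/(2R_k)$. Only indices congruent to $k$ modulo $20$ contribute to $f_a$. The spiral $w_k$ contributes $\zeta^{q_k+a}$, and its reflection contributes zero. Thus \eqref{eq:close} and \eqref{eq:size} give
\begin{equation}\label{eq:digits}
|(f_a-\zeta^{q_k+a})^{(l)}|\le CR_k^{-1/3}q_k^l\quad\text{on }S^{(k)},\qquad l=0,1.
\end{equation}
Write $\Delta=w-z$ with $|\re\Delta|\le\pi$. We have $|f_a(w)-f_a(z)|\le CL/R_k$ and $|\zeta(z)|^{q_k+a}\ge e^{-2}$. Hence, for large $k$, $e^{-i(q_k+a)\Delta}=1+O(R_k^{-1/3})$. Dividing by the case $a=0$ gives
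\[
e^{-im_k^j\Delta}=1+O(R_k^{-1/3}),\qquad j=0,\dots,80 .
\]
The case $j=0$ shows that $\Delta=O(R_k^{-1/3})$. If $m_k^j\Delta=O(R_k^{-1/3})$ and $j<80$, then $m_k^{j+1}\Delta=O(R_k^{-1/12})$ has modulus less than one, and the case $j+1$ improves this to $O(R_k^{-1/3})$. After $80$ steps, $q_k\Delta=o(1)$.

The segment from $z$ to $w$ lies in $S^{(k)}$, and on it \eqref{eq:digits} now gives $f_0'=-iq_k\zeta(z)^{q_k}(1+o(1))$. Therefore $q_k|\Delta|\le CL/R_k$, and $w$ lies in a disc where \eqref{eq:linear} holds. It follows that $\sigma(w)=(1+o(1))\sigma(z)$ and $L\ge|\Psi(w)-\Psi(z)|=(1+o(1))\sigma(z)|\Delta|$, as required.
\end{proof}

\begin{theorem}\label{thm:curve}
For every $h>0$ there is a holomorphic map $\Psi^h:S_h\to\C^{9842}$, real on $\T$ and with $\Psi^h\cdot\Psi^h$ bounded, that has the following property. For every $t>0$, the spaces $H_G(t\Psi^h)$ and $H_E(t\Psi^h)$ are both equal to a Bergman space of $S_h$ whose density is integrable and depends only on $\im z$.
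\end{theorem}

\begin{proof}
Take the map \eqref{eq:curve}. By Lemmas \ref{lem:growth} and \ref{lem:flat}, the value of $\sigma^2e^{-t^2|\Psi|^2}$ at $z$ is comparable to its value at $i\im z$, and Lemma \ref{lem:trace} applies to $t\Psi$. Lemma \ref{lem:absorb} transfers the conclusion to the Gaussian kernel.
\end{proof}

\subsection{Properties of the Dynamics}

In the next two lemmas, $F$ has uniformly analytic iterates, with extensions to $U$ bounded by $M$. Let $\mathcal B$ consist of the restrictions to $X$ of holomorphic maps $U\to\C^n$ bounded by $2M$. By Montel's theorem, this convex set is compact in the uniform norm. It has the following property.
\begin{quote}
$(*)$ If $f_j\in\mathcal B$ and $f_j\to0$ on $X$, then along a subsequence the $f_j$ have holomorphic extensions that tend to zero locally uniformly on $U$.
\end{quote}
Indeed, take a convergent subsequence of bounded extensions and subtract its limit, which vanishes on $X$.

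Let $G$ be the set of cluster points of the sequence $(F^k)$ in the uniform norm. It is a compact commutative semigroup under composition, and a classical argument shows that it is a group: if $F^{k_j}\to g$ and $F^{l_j}\to g'$ with $l_j-k_j\to\infty$, then each cluster point $u$ of $F^{l_j-k_j}$ solves $gu=g'$. The identity element $\rho$ of $G$ is a retraction of $X$ onto $Z$ that commutes with $F$. The $\omega$-limit set of $x$ is $Gx$, so the minimal sets of $F$ are the orbits of $G$ in $Z$. If $X$ is the closure of the trajectories of $x_1,\dots,x_r$, then $Z=\bigcup_iGx_i$, and there are finitely many minimal sets.

\subsubsection{Asymptotic Phases}

A map from $X$ to $\Lambda\times\T^d$, with $\Lambda$ finite, is called analytic if its first component is locally constant and the functions $e^{i\phi_j}$ formed from its other components are analytic. The proof below adapts the averaging argument used to linearize compact group actions \citep{bochner}.

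\begin{lemma}\label{lem:phase}
Suppose that $F$ has finitely many minimal sets. There are a finite set $\Lambda$, an integer $d\ge0$, a map $A(\ell,\phi)=(\ell^+,\phi+\alpha_\ell)$ of $\Lambda\times\T^d$, an analytic map $\vartheta:X\to\Lambda\times\T^d$, and a real analytic map $\gamma:\Lambda\times\T^d\to\R^n$ with values in $Z$, such that
\[
\vartheta\circ F=A\circ\vartheta,\qquad\rho=\gamma\circ\vartheta .
\]
Here $\ell\mapsto\ell^+$ is a permutation of $\Lambda$. If $Z$ is finite, then $d=0$.
\end{lemma}

\begin{proof}
The preimages of the minimal sets under $\rho$ partition $X$ into finitely many compact invariant sets. These can be treated separately and then combined, with dummy variables added to reach a common $d$. So assume that $Z=Gx_0$ with $x_0\in Z$. An element $g\in G$ that fixes $x_0$ fixes $Z$ pointwise, and then $g=g\rho=\rho$. Thus $\gamma(g)=g(x_0)$ is a homeomorphism $G\to Z$. Put $\vartheta=\gamma^{-1}\circ\rho$. Then $g(x)=\gamma(g\vartheta(x))$, and $\vartheta\circ F$ is the translate of $\vartheta$ by $F\rho\in G$.

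For a character $\chi$ of $G$, integration against Haar measure gives
\[
\int_G\overline{\chi(g)}\,g(x)\,dg=\chi(\vartheta(x))\,\hat\gamma(\chi).
\]
The left side belongs to $\mathcal B$. Hence $\chi\circ\vartheta$ is analytic whenever $\hat\gamma(\chi)\ne0$.

Choose nonnegative trigonometric polynomials $\kappa_j$ on $G$, of integral one, that converge weakly to the point mass at $\rho$. Put $\rho_j=\int\kappa_j(g)g\,dg$. By $(*)$, along a subsequence the maps $\rho_j-\rho$ have extensions $e_j$ tending to zero on $U$. By Cauchy's estimates, $\mathrm{id}+e_j$ is biholomorphic on a neighborhood of $X$ for some $j$. Then
\[
p=(\mathrm{id}+e_j)\circ\gamma=\rho_j\circ\gamma
\]
is an injective trigonometric polynomial on $G$, and all of its characters satisfy $\hat\gamma(\chi)\neq0$. These finitely many characters separate points, so they generate the dual group. Consequently $G\cong\Lambda\times\T^d$ for a finite group $\Lambda$, and $\chi\circ\vartheta$ is analytic for every character $\chi$. Finally, $\gamma=(\mathrm{id}+e_j)^{-1}\circ p$ is real analytic.
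\end{proof}

\subsubsection{Delay Coordinates}

The remaining directions are eventually contracted. Delay coordinates turn this into a contraction in a single step.

\begin{lemma}\label{lem:model}
Assume the conclusion of Lemma \ref{lem:phase}. There are products $\Omega_1=\Lambda\times S_h^d$ and $\Omega_2=S_{h_1}\times\dots\times S_{h_p}$, an analytic map $\theta:X\to\Lambda\times\T^{d+p}$, a bounded holomorphic map $\Xi:\Omega_1\times\Omega_2\to\C^n$, and a holomorphic map
\[
\hat F(\xi,\tau)=(A\xi,f(\xi,\tau))
\]
of $\Omega_1\times\Omega_2$, such that $f$ takes values in a compact subset of $\Omega_2$, $\theta\circ F=\hat F\circ\theta$, and $\Xi\circ\theta=\mathrm{id}$.
\end{lemma}

\begin{proof}
Use the maximum norm on $\C^n$, and put $v_k=F^k-F^k\rho\in\mathcal B$. Every cluster point of this sequence has the form $g-g\rho=0$, so $v_k\to0$ uniformly. Moreover,
\[
v_k\circ F=v_{k+1},\qquad F^k=\gamma\circ A^k\circ\vartheta+v_k .
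\]
Choose $h,r>0$ so that $\gamma$ extends holomorphically to $\Omega_1$ and all points $\gamma(\xi)+y$, with $\xi\in\Omega_1$ and $\|y\|\le r$, lie in a compact set $U'\subset U$. By $(*)$, there is a $q\ge1$ such that $\sup_X\|v_k\|<r/2$ for all $k\ge q$, and such that $v_q$ has an extension $\hat v$ with $\|\hat v\|\le r/2$ on $U'$.

Choose radii $r_0>r_1>\dots>r_{2q}$ with $r_q=r$, $r_{2q}=r/2$ and $r_k>\sup_X\|v_k\|$. On the polydisc $\mathcal P=\{(y_0,\dots,y_{2q-1}):\|y_k\|<r_k\}$, define
\[
\Sigma(\xi,y)=\big(y_1,\dots,y_{2q-1},\ \hat v(\gamma(A^q\xi)+y_q)\big),\qquad\xi\in\Omega_1 .
\]
The map $v=(v_0,\dots,v_{2q-1})$ satisfies $v\circ F=\Sigma(\vartheta,v)$. Both $v(X)$ and the range of $\Sigma$ lie in a closed concentric polydisc $\mathcal P'\subset\mathcal P$.

It remains to replace each disc by an annulus. Consider one scalar coordinate, with radii $a<b$ in $\mathcal P'$ and $\mathcal P$. For large $L$, define $h'$ by $L\sinh h'=\pi/4$, and put
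\[
\psi(\tau)=b\tanh(L\sin\tau),\qquad\psi^-(y)=\arcsin\big(L^{-1}\operatorname{artanh}(y/b)\big).
\]
Since $\tanh$ maps $\{|\im u|<\pi/4\}$ conformally onto the unit disc, $\psi$ maps $S_{h'}$ into $\{|y|<b\}$. As $L\to\infty$, we have $Lh'\to\pi/4$ and $L\psi^-(y)\to\operatorname{artanh}(y/b)$ uniformly for $|y|\le a$. So for large $L$, the function $\psi^-$ is holomorphic near $\{|y|\le a\}$ and maps this disc into a compact subset of $S_{h'}$. It is real for real $y$, and $\psi\circ\psi^-=\mathrm{id}$.

Apply these maps in each of the $p=2qn$ coordinates, and set
\[
\theta=(\vartheta,\psi^-\circ v),\qquad f(\xi,\tau)=\psi^-\big(\Sigma(\xi,\psi(\tau))\big),\qquad\Xi(\xi,\tau)=\gamma(\xi)+\psi(\tau)_0 ,
\]
where $\psi(\tau)_0\in\C^n$ is the component $y_0$. The required identities follow from $v\circ F=\Sigma(\vartheta,v)$ and $\mathrm{id}=\gamma\circ\vartheta+v_0$.
\end{proof}

\subsubsection{Boundedness and Compactness of Koopman Operators}

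\begin{theorem}\label{thm:main}
Let $X\subset\R^n$ be compact, and let $F:X\to X$ be continuous.
\begin{enumerate}
\item The operator $\K_F$ is compact on $H_G(cx,ts)$ for some $N$, some analytic $s:X\to\R^N$ and some $c,t>0$ if and only if $F$ has uniformly analytic iterates and $\bigcap_kF^k(X)$ is finite.
\item Suppose that $X$ is the closure of finitely many trajectories, or that $F$ has finitely many minimal sets. Then the following are equivalent:
\begin{enumerate}
\item $F$ has uniformly analytic iterates;
\item $\K_F$ is power bounded on some analytic RKHS over $X$;
\item $\K_F$ is power bounded on $H_G(cx,ts)$ for some $N$, some analytic $s:X\to\R^N$ and some $c,t>0$.
\end{enumerate}
\end{enumerate}
In both parts, one $s$ can be chosen that works for all $c,t>0$, and for which $H_G(cx,ts)=H_E(cx,ts)$. This space contains the constants and the coordinate functions.
\end{theorem}

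\begin{proof}
Lemma \ref{lem:necessary} gives necessity in part 1 and the implication from (b) to (a). Clearly (c) implies (b). In the two remaining implications, $F$ has uniformly analytic iterates and finitely many minimal sets, so Lemmas \ref{lem:phase} and \ref{lem:model} apply.

Identify $\Lambda$ with a set of integers. Using the curves of Theorem \ref{thm:curve}, define on $\Omega_1\times\Omega_2$ the map
\[
\hat s(\ell,\phi,\tau)=\big(\ell,\Psi^h(\phi_1),\dots,\Psi^h(\phi_d),\Psi^{h_1}(\tau_1),\dots,\Psi^{h_p}(\tau_p)\big).
\]
Then $s=\hat s\circ\theta$ is real valued and analytic on $X$.

Fix $c,t>0$. The kernel of $H_E(t\hat s)$ is a product of kernels in separate variables, so this space is the tensor product of $\C^\Lambda$ with the Bergman spaces of Theorem \ref{thm:curve}. That tensor product is the Bergman space $\A$ of $\Omega_1\times\Omega_2$ for the product measure $\nu_1\otimes\nu_2$, since the two have the same orthogonal basis of exponentials on each component. Both measures are finite, and $A$ preserves $\nu_1$. By Lemma \ref{lem:absorb}, $H_G(c\Xi,t\hat s)=H_E(c\Xi,t\hat s)=\A$. Composing with $\theta$ gives
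\[
H:=H_G(cx,ts)=H_E(cx,ts)=\{g\circ\theta:g\in\A\}.
\]
Taking $g=1$ and $g=\Xi_j$ shows that $H$ contains the constants and the coordinates.

The surjection $\Theta:\A\to H$, $\Theta g=g\circ\theta$, is bounded and has a bounded right inverse $\Theta^\dagger$. Since $\K_F^k=\Theta\K_{\hat F}^k\Theta^\dagger$, it suffices to treat $\K_{\hat F}$ on $\A$. Let $\Omega'\subset\Omega_2$ be a compact set containing the range of $f$. For $k\ge1$, the point $\hat F^k(\xi,\tau)$ lies in $\{A^k\xi\}\times\Omega'$. The mean value inequality in $\Omega_2$ therefore gives
\[
|g(\hat F^k(\xi,\tau))|^2\le C\int_{\Omega_2}|g(A^k\xi,\tau')|^2\,d\nu_2(\tau'),
\]
with $C$ independent of $k$. Integration yields $\|g\circ\hat F^k\|^2\le C\nu_2(\Omega_2)\|g\|^2$, which is power boundedness.

If $Z$ is finite, then $d=0$ and $\hat F$ takes values in the compact set $\Lambda\times\Omega'$. Every bounded sequence in $\A$ has a subsequence that converges uniformly on this set. As the measure is finite, $\K_{\hat F}$ is compact.
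\end{proof}

Hence, the restriction to affine dynamics depends on how the state space is embedded. For data drawn from finitely many trajectories, the Gaussian kernel on a slightly bent state space yields a power bounded Koopman operator whenever any analytic RKHS does.

\section{Dynamic Mode Decomposition with Augmented Snapshots}

Let $H$ be one of the spaces constructed in Theorem \ref{thm:main}. Let $x_1,x_2,\dots$ be distinct snapshots that are dense in $X$, and let $P_m$ be the orthogonal projection onto the span of the first $m$ kernel functions. The snapshots may form a single trajectory, with $X$ its closure. Applied to the augmented snapshots $(x_i,\epsilon s(x_i))$ and their successors, the algorithm of \citet[Section 5]{gonzalez} computes the matrix of $\hat\K_m=P_m\K_FP_m$ on that span. Its $k$-step forecast is $\hat\K_m^kg_{id}$, where the operator acts on each component of $g_{id}(x)=x$.

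\begin{corollary}\label{cor:dmd}
For each $k\ge1$, the forecast $\hat\K_m^kg_{id}$ converges to $F^k$ in $H$ and uniformly on $X$. In the case of part 1 of Theorem \ref{thm:main}, $\epsilon_m:=\|\K_F-\hat\K_m\|\to0$. In that case, every normalized DMD eigenfunction $\hat\varphi$ with eigenvalue $\lambda$ satisfies
\[
\|\K_F\hat\varphi-\lambda\hat\varphi\|_H\le\epsilon_m ,
\]
and if $r>0$ is not the modulus of an eigenvalue of $\K_F$, then the DMD eigenvalues in $\{|\lambda|>r\}$ converge, with algebraic multiplicity, to the eigenvalues of $\K_F$ in that region.
\end{corollary}

\begin{proof}
A function in $H$ that vanishes at all snapshots is zero, so $P_m\to I$ strongly. Hence $\hat\K_m^k\to\K_F^k$ strongly. The components of $g_{id}$ lie in $H$, and convergence in $H$ implies uniform convergence. If $\K_F$ is compact, then $(I-P_m)\K_F$ and $\K_F(I-P_m)$ tend to zero in norm, so $\epsilon_m\to0$. The residual bound follows from $\lambda\hat\varphi=\hat\K_m\hat\varphi$. The last assertion is the stability of separated parts of the spectrum under norm convergence \citep[Chapter IV, \S3]{kato}.
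\end{proof}

\section{Examples}

The hypotheses hold in the basins of the standard nonchaotic attractors.

\begin{corollary}\label{cor:attractors}
Let $F$ be a real analytic self-map of an open subset of $\R^n$, and let $X$ be a compact subset with $F(X)\subset X$.
\begin{enumerate}
\item Suppose that every trajectory in $X$ tends to one of finitely many periodic orbits, all of whose multipliers have modulus less than one. Then there is an analytic $s$ such that $\K_F$ is compact on $H_G(cx,ts)$ for all $c,t>0$.
\item Suppose that every trajectory in $X$ tends to an analytically embedded torus $T=\gamma(\T^d)\subset X$, where $F(\gamma(\phi))=\gamma(\phi+\alpha)$. Suppose also that $\dist(F^kx,T)\le C\lambda^k\dist(x,T)$ for some $\lambda<1$ and all $x\in\R^n$ near $T$. Then there is an analytic $s$ such that $\K_F$ is power bounded on $H_G(cx,ts)$ for all $c,t>0$.
\end{enumerate}
\end{corollary}

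\begin{proof}
Regard a periodic point as a torus $T$ of dimension zero. In either case, a suitable iterate $F^q$ preserves each such $T$ and shrinks small distances to it by a factor of at least $4$. Write $x=\gamma(\phi(x))+w(x)$, where $\gamma(\phi(x))$ is the point of $T$ nearest to $x$. The maps $\phi$, $w$ and $F^q$ extend holomorphically near $T$. The map $w\circ F^q$ vanishes on the complexified torus, and its differential has norm at most $1/4$ on $T$. For complex $z$ near $T$, it follows that
\[
|w(F^qz)|\le\tfrac12|w(z)|,\qquad|\im\phi(F^qz)|\le|\im\phi(z)|+C|w(z)| .
\]
So the small sublevel sets of $|\im\phi|+2C|w|$ are bounded complex neighborhoods of $T$ that $F^q$ maps into themselves. By compactness, some $F^{qj}$ maps $X$ into the union of these neighborhoods, and then so do $F^{qj+1},\dots,F^{qj+q-1}$. The same is true on a small complex neighborhood of $X$. Thus $F$ has uniformly analytic iterates.

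In the first case, $Z=\rho(X)$ is finite, and Theorem \ref{thm:main} applies. In the second case $Z=T$, and the conclusion of Lemma \ref{lem:phase} holds with $\vartheta=\gamma^{-1}\circ\rho$, whether or not $\alpha$ is resonant. This is all that the construction in Theorem \ref{thm:main} uses.
\end{proof}

The first case includes $F(x)=x^2$ on $[0,1/2]$. No bi-Lipschitz embedding makes this map affine, since an orbit of an affine map that approaches a fixed point faster than every exponential reaches it in finitely many steps. The second case includes every hyperbolic stable limit cycle of an analytic flow, for every time step.

More can be said when the data lie on the torus itself. Let $X=\gamma(\T^d)$, choose $h$ so that $\gamma$ extends boundedly to $S_h^d$, and take $s(\gamma(\phi))=(\Psi^h(\phi_1),\dots,\Psi^h(\phi_d))$. By Theorem \ref{thm:curve} and Lemma \ref{lem:absorb}, the normalized functions $e^{ij\cdot\phi}$, $j\in\mathbb Z^d$, form a Riesz basis of $H_G(cx,ts)$. They are eigenfunctions for all rotations at once, and up to normalization they are closed under products. The expansion of $g_{id}$ in this basis converges unconditionally, with fixed Koopman modes. \citet{gonzalez} cautioned that none of these properties can be taken for granted over an RKHS.

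In the other direction, Proposition \ref{prop:sqrt} shows that no analytic $s$ gives even a bounded operator on $H_G(cx,ts)$ for the shear $(\phi_1,\phi_2)\mapsto(\phi_1,\phi_1+\phi_2)$ of an analytically embedded torus, or for the map $x\mapsto x-x^2$ of $[0,1/2]$. In both cases, a derivative of $F^k$ grows linearly in $k$.

\section{Conclusion}

This manuscript characterized the systems whose Koopman operator can be made compact over the Gaussian native space by an arbitrarily small analytic bending of the state space. It gave the corresponding characterization of power boundedness for closures of finitely many trajectories and for systems with finitely many minimal sets. As a consequence, Gaussian kernel DMD on suitably augmented snapshots converges in operator norm for analytic systems whose trajectories tend to finitely many attracting periodic orbits.

These are existence results. The added coordinates depend on the dynamics, involve very high frequencies, and give no bound on $\|\K_F\|$ that is uniform as $\epsilon\to0$, so they are not proposed as a numerical method. Two questions are left open: whether part 2 of Theorem \ref{thm:main} holds for all systems with infinitely many minimal sets, and whether the factor $\sqrt k$ in Proposition \ref{prop:sqrt} can be removed.

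\end{document}
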